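# Neural Logistic Bandits without an Exploration Bonus

Claude

*Autonomous unpublished manuscript*

## Abstract

Algorithms for neural logistic bandits fit a network by regularized maximum likelihood and add an exploration bonus, computed from a matrix with one row per parameter. We ask what happens when the bonus is deleted. For a fixed arm set with rare clicks, we show that training a wide ReLU network can by itself explore at the minimax rate.

Let $V=T/\kappa^*$, where $1/\kappa^*$ is the reward variance of the best arm. On $K$ arms, greedy play with the usual training objective has regret $O(\sqrt{KV\log T})$ plus a term polylogarithmic in $T$ and $\kappa^*$, provided the arm set is symmetric or the network is deep enough. On the sphere $\mathbb S^{d-1}$, greedy play with one gradient step per round has sublinear regret. With a suitable output offset, it attains the optimal rate $\widetilde O(V^{1-1/(2d)})$ once $\kappa^*\ge T^{7/13}$. On a general arm set, the equilibrium measure of the tangent kernel determines which arms greedy gradient descent can find.

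The proofs use no confidence sets. They show that greedy play keeps the network almost constant across arms, which forces its pulls to spread out.

## 1 Introduction

In a neural logistic bandit, an arm $x$ yields a click with probability $\mu(h(x))$, where $\mu$ is the sigmoid, and the learner models the unknown logit $h$ by a neural network. Verma et al. (2025) gave the first regret bounds. Bae and Lee (2025) made them variance-adaptive: their NeuralLog-UCB-2 has regret $\widetilde O(\widetilde d\sqrt{T/\kappa^*}+\kappa\widetilde d^{\,2})$. Here $\widetilde d$ is an effective dimension, and $\kappa$ is exponential in the norm $S$ of $h$. Metelli et al. (2025) and Akhavan et al. (2025) proved related bounds for kernels. All of these methods explore explicitly.

Two details in the algorithm of Bae and Lee suggest that this may be unnecessary. Their regularizer pulls the network toward an initialization with output zero, which means click probability $1/2$. They also let its weight grow with the data. Both choices are made for the analysis. When clicks are rare, however, they amount to a strong pull toward an optimistic prediction. *Does that pull already do the work of the bonus?*

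For independent arms this is the classical method of optimistic initial values. A network does not treat arms independently. A non-click also lowers the scores of other arms, so the best arm can be underestimated before it is ever played. For this reason optimistic initialization is considered unreliable with neural networks (Rashid et al., 2020). Moreover, unregularized greedy play fails for most reward structures (Slivkins et al., 2025).

**Table 1.** Regret on a fixed arm set with rare clicks, where $V=T/\kappa^*$. Logarithms, powers of $S$ and kernel constants are omitted. Earlier bounds on the sphere are evaluated with the information gain $\widetilde O(T^{1-1/d})$ (Kassraie and Krause, 2022). Our entries assume the conditions of Corollaries 4.5 and 5.3.

| Algorithm | Bonus | $K$ arms | Sphere $\mathbb S^{d-1}$ |
|---|---|---|---|
| Bae and Lee (2025) | yes | $K\sqrt V+\kappa K^2$ | not sublinear |
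| Akhavan et al. (2025, Cor. 3.3) | yes | $K\sqrt V+\kappa K^2$ | $V^{1-\frac1{4d-2}}+\kappa V^{1-\frac1{2d-1}}$ |
| **Algorithm 1** | no | $\sqrt{KV}+K^3$ | |
| **Algorithm 2**, tuned offset | no | | $V^{1-\frac1{2d}}+VT^{-\frac1{4d+1}}$ |
| Lower bound | | $\sqrt{KV}$ | $V^{1-\frac1{2d}}$ |

We show that the pull can nevertheless suffice.

- We prove two flatness inequalities, one for full retraining and one for stochastic gradient descent (SGD). Both say that greedy play keeps the network close to a constant, even when $h$ is far from constant.
- We delete the bonus of Bae and Lee and retune only the regularization weight. On $K$ arms this gives the minimax leading term, a factor $\sqrt K$ below their bound, with no dependence on $\kappa$ or $S$.
- We analyze greedy SGD on any compact arm set. On the sphere it is minimax optimal for sufficiently rare clicks. In that regime the earlier bounds in Table 1 exceed the trivial bound $O(V)$.
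- We identify when greedy SGD fails. It competes with every arm in the support of the kernel's equilibrium measure, and it abandons every arm at which the equilibrium potential exceeds its minimum.

A variance-aware UCB rule that ignores the network, run on the arms or on a grid, also attains the two minimax rates. What is new is that they are attained with no bonus, randomization or forced pulls. To our knowledge, no regret guarantee was known for greedy play with a standard fully connected network in the absence of context diversity. Our results need a fixed arm set and concern the wide-network limit.

## 2 Preliminaries

**Logistic bandits.** The arm set $\mathcal X\subseteq\mathbb S^{d-1}$ is compact and $h:\mathcal X\to\mathbb R$ is continuous. In round $t\le T$ the learner plays $x_t\in\mathcal X$ and observes $r_t\sim\mathrm{Bern}(\mu_t)$, where $\mu_t=\mu(h(x_t))$. Let $x^*$ maximize $h$, and put
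$$h^*=h(x^*),\qquad \mu^*=\mu(h^*),\qquad 1/\kappa^*=\dot\mu(h^*),\qquad V=T/\kappa^* .$$
With $\Delta_t=\mu^*-\mu_t$, the regret is $\mathrm{Regret}(T)=\sum_{t\le T}\Delta_t$.

**Neural bandits.** We use a fully connected ReLU network of depth $L\ge2$, initialized symmetrically so that its output is zero. Let $k$ be its neural tangent kernel, normalized so that $k(x,x)=1$. Let $\mathcal H$ be the reproducing kernel Hilbert space of $k$ on $\mathcal X$, and write $k_x=k(x,\cdot)$.

In the wide limit the network is an element $f\in\mathcal H$. After rescaling, the squared distance to the initial weights becomes $\|f\|^2$, and a gradient step at $x$ adds a multiple of $k_x$. We state everything in this limit. Lemma B.2 transfers the results to finite width on finite arm sets.

The predicted logit is $b+f(x)$ for a fixed offset $b\le0$. Bae and Lee have $b=0$.

**Assumption 2.1.** $B:=b-h^*\ge1$.

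For $b=0$ this holds whenever all click rates are at most $1/4$. It implies $B\le\log\kappa^*$ and $V\le\mu^*T\le2V$. We do not assume that $h\in\mathcal H$.

**Equilibrium measure.** Let $\omega$ minimize $\iint k\,d\omega\,d\omega$ over probability measures on $\mathcal X$. Define its potential, energy and slack by
$$\bar k=\int k_x\,d\omega(x),\qquad \beta=\|\bar k\|^2\in(0,1],\qquad \sigma(x)=\bar k(x)-\beta .$$
By convexity, a measure is a minimizer exactly when its slack is nonnegative. Since $\int\sigma\,d\omega=0$, the slack vanishes on $\operatorname{supp}\omega$.

We call $\mathcal X$ *symmetric* if a group of orthogonal maps acts transitively on it. Examples are the sphere, the hypercube and products of one-hot encodings, scaled to unit norm. In that case $\omega$ is uniform and $\sigma\equiv0$.

**Notation.** We write $\omega(f)=\int f\,d\omega$, $u_+=\max\{u,0\}$ and $\iota=\log(4T^2)$. The logistic loss is $\ell(z,r)=\log(1+e^z)-rz$. Ties in an argmax may be broken by any rule that depends only on the past.

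## 3 Flatness Inequalities for Greedy Play

We first consider retraining, with $b=0$. Define
$$\mathcal L_t(f)=\sum_{i\le t}\ell(f(x_i),r_i)+\frac\lambda2\|f\|^2,\qquad f_t=\arg\min_{f\in\mathcal H}\mathcal L_t(f). \tag{1}$$
If $\sigma\equiv0$, the constant function $\mathbf 1=\bar k/\beta$ lies in $\mathcal H$. We compare $f_t$ with the best *optimistic constant*:
$$c_t=\arg\min_{c\ge h^*}\mathcal L_t(c\mathbf 1),\qquad G_t=\mathcal L_t(c_t\mathbf 1)-\mathcal L_t(f_t).$$

**Theorem 3.1.** Suppose $\sigma\equiv0$, $h^*\le0$ and $x_t\in\arg\max f_{t-1}$. Let $z_t=f_{t-1}(x_t)$, and let $s_t=\mathcal L_t(f_{t-1})-\mathcal L_t(f_t)$ be the gain from retraining. With probability at least $1-\delta$, for all $t$,
$$\frac\lambda2\|f_t-c_t\mathbf 1\|^2\le G_t\le\sum_{i\le t}\Delta_i\,(h^*-z_i)_++\sum_{i\le t}s_i+\log\frac1\delta .$$

The self-normalized inequality of Bae and Lee bounds the distance from the fit to $h$, under any sampling rule. Theorem 3.1 bounds the distance to a constant, under the greedy rule. An arm whose score drops is no longer played, so the network never learns how bad it is.

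The second inequality is deterministic and needs no condition on $\sigma$. Starting from $f=0$, apply any sequence of the following two operations. Alongside $f$, track a *credit* $y$, a *charge* $Q$ and a function $F$, all initially zero.

- A *greedy step* picks $x\in\arg\max f$ and any $s\in\mathbb R$, and sets $f\leftarrow f+sk_x$. With $q=(-y-s)_+$, it updates $y\leftarrow y+s+q$, $Q\leftarrow Q+q$ and $F\leftarrow F+qk_x$.
- A *decay step* multiplies $f,y,Q,F$ by a common factor in $(0,1]$.

**Theorem 3.2.** Let $U=F-Q\bar k$. At all times, and for every $x\in\arg\max f$:

1. $f=yk_x-F$. If $y>0$, then $x$ is the arm of the previous greedy step.
2. $\|U\|^2\le\sum q^2$, where the sum runs over the greedy steps so far.
3. $|f(x)-(y-\beta Q)|\le\|U\|$ and $Q\,\sigma(x)\le\|U\|$.

Thus greedy SGD stays on an arm while its residuals have a positive sum, and deposits a charge when it leaves. The charged arms are chosen by kernel herding toward $\omega$. Part 2 is the standard herding estimate (Chen et al., 2010; Bach et al., 2012). The new observation is Part 1, which makes it apply to noisy steps of both signs. Both theorems are proved in Appendix C.

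## 4 Greedy Play with Regularized Retraining

Our first algorithm is NeuralLog-UCB with a zero bonus and a constant regularization weight.

> **Algorithm 1.** Input $\lambda$. Set $b=0$ and $f_0=0$.
>
> For $t=1,\dots,T$: play $x_t\in\arg\max f_{t-1}$, observe $r_t$, and compute $f_t$ from (1).

**Assumption 4.1.** $\mathcal X$ has $K$ arms, its Gram matrix satisfies $H\succeq\lambda_HI$ with $\lambda_H>0$, and all entries of $H^{-1}\mathbf 1$ are positive.

Then $\omega=\beta H^{-1}\mathbf 1$ and $\sigma\equiv0$. Put $K_\omega=1/\min_x\omega(x)\ge K$.

**Condition 4.2.** Assumptions 2.1 and 4.1 hold, and
$$\lambda\ge\max\Big\{\frac\beta B\sqrt{K_\omega V\iota},\ \frac{880K_\omega^3\iota}{\lambda_H}\Big\}.$$

Let $n_t(x)$ and $N_t(x)$ count the pulls and clicks of $x$ in the first $t$ rounds.

**Lemma 4.3.** Under Condition 4.2, with probability at least $1-1/T$, we have $G_t\le110K_\omega\iota$ for all $t\le T$. Consequently, for every arm $x$,
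$$\Big|\,n_t(x)\mu(f_t(x))-N_t(x)+\frac{\lambda c_t}{\beta}\omega(x)\Big|\le\sqrt{220\lambda K_\omega\iota/\lambda_H}.$$

Once $c_t<0$, the regularizer therefore acts as $\lambda|c_t|/\beta$ fictitious clicks, shared among the arms according to $\omega$. Without flatness, the share of an arm could be negative.

**Theorem 4.4.** Under Condition 4.2, Algorithm 1 satisfies $\mathbb E\,\mathrm{Regret}(T)\le18B\lambda/\beta+1$. For the smallest permitted $\lambda$,
$$\mathbb E\,\mathrm{Regret}(T)\le18\sqrt{K_\omega\,\iota\,T/\kappa^*}+O\Big(\frac{K_\omega^3\,\iota\log\kappa^*}{\beta\lambda_H}\Big).$$

**Corollary 4.5.** Assumption 4.1 holds with $K_\omega=K$ for every symmetric finite arm set with nonsingular Gram matrix. For an arbitrary finite arm set it holds at all sufficiently large depths, with $K_\omega\le2K$, $\lambda_H\ge1/2$ and $\beta\ge1/5$.

The first claim holds because $\omega$ is uniform. The second holds because $H\to\frac34I+\frac14\mathbf 1\mathbf 1^\top$ as $L\to\infty$, by Lemma B.1(d). In both cases the leading term is optimal up to $\sqrt{\log T}$ (Proposition E.1).

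**Remark 4.6.** Some bound on the click rates is necessary. Suppose the first arm played is suboptimal and has click rate above $1/2$. While only this arm $x$ has been played, $f_t=\alpha k_x$ with $\lambda\alpha+t\mu(\alpha)=N_t(x)$. With positive probability $N_t(x)>t/2$ for all $t\ge1$. Then $\alpha>0$ forever, and the regret is linear for every $\lambda$.

## 5 Greedy Play with One Gradient Step per Round

The second algorithm stores only the network. It is SGD on the logistic loss, with a halving learning rate and weight decay toward the initialization.

> **Algorithm 2.** Input $b$, $\lambda$ and an integer $T_0$. Set $f=0$.
>
> For epochs $j=0,1,\dots$, until round $T$:
>
> 1. For $2^jT_0$ rounds, play $x_t\in\arg\max f$, set $z_t=b+f(x_t)$ and $p_t=\mu(z_t)$, observe $r_t$, and update $f\leftarrow f+2^{-j}\lambda^{-1}(r_t-p_t)k_{x_t}$.
> 2. Set $f\leftarrow(1-2^{-j-1})f$.

We call $\zeta=b-\beta Q$ the *level*. By Theorem 3.2, the top logit is within $\|U\|$ of $\zeta+y$. A *test function* for a set $\mathcal G\subseteq\mathcal X$ is any $\psi\in\mathcal H$ with $\psi\le\mathbf 1_{\mathcal G}$ and $\omega(\psi)>0$. The next lemma says that the level cannot sink past a set of good arms that has a test function.

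**Lemma 5.1.** Let Assumption 2.1 hold, let $0<\epsilon\le1$, and let $\psi$ be a test function for $\{h\ge a-\epsilon\}$. Consider a fixed stretch of $n$ rounds of greedy SGD, with no decay and a constant step size $\eta\le\epsilon^2\omega(\psi)/(8\iota)$. Index its states by $0,\dots,n$. With probability at least $1-ne^{-\iota}$, for all $t\le n$,
$$\zeta_0\ge a\ \text{ and }\ \max_{s\le t}\|U_s\|\le\frac{\epsilon\,\omega(\psi)}{4\|\psi\|}\quad\Longrightarrow\quad\zeta_t\ge a-6\epsilon .$$

**Theorem 5.2.** Let Assumption 2.1 hold, let $\epsilon>0$, and let $\psi$ be a test function for $\{h\ge h^*-\epsilon\}$. Suppose
$$\lambda\ge\max\Big\{\frac{96\,\iota}{\epsilon\,\omega(\psi)},\ \frac{192B\mu(b)\|\psi\|^2}{\beta\epsilon^2\omega(\psi)^2}\Big\},\qquad T_0\ge\max\Big\{24\epsilon T,\ \frac{72B\lambda}{\beta\mu^*}\Big\}.$$
Then Algorithm 2 satisfies $\mathbb E\,\mathrm{Regret}(T)\le\mu^*T_0\log_2(4T)+1$.

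The first requirement on $\lambda$ is the statistical cost of recognizing a good arm. The second is the cost of herding toward it. It carries the factor $\mu(b)$, because a non-click moves the network very little when clicks are predicted to be rare.

**Corollary 5.3.** Let $\mathcal X=\mathbb S^{d-1}$ with $d,L\ge3$. Suppose Assumption 2.1 holds, $V\ge1$, and $h^*-h(x)\le S\|x-x^*\|^{1/2}$ for all $x$. With suitable $\lambda$ and $T_0$,
$$\mathbb E\,\mathrm{Regret}(T)=\widetilde O\Big(V^{1-\frac1{2d}}+V\big(\mu(b)/V\big)^{\frac1{4d+1}}\Big),$$
with constants depending on $d,L,S$. In particular:

- For $b=0$, the regret is $\widetilde O(V^{1-1/(4d+1)})$.
- For $b\le h^*+2$, the second term is $O(VT^{-1/(4d+1)})$. If also $\kappa^*\ge T^{7/13}$, the regret is $\widetilde O(V^{1-1/(2d)})$.

By Lemma B.1(b), the smoothness condition holds whenever $h$ is a constant plus a function of bounded $\mathcal H$-norm. The last rate is optimal for that class (Proposition E.1). For scale, the replay experiment of Bae and Lee has $T=2000$ and click rates up to about $0.005\approx T^{-0.7}$.

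On a general arm set, the equilibrium measure decides the outcome.

**Theorem 5.4.** Let $d,L\ge3$ and let Assumption 2.1 hold. Run greedy SGD with the constant step size $T^{-1/2}$ and no decay, and let $\bar r_T=\frac1T\mathbb E\sum_{t\le T}r_t$. Then
$$\max_{x\in\operatorname{supp}\omega}\mu(h(x))\le\liminf_{T\to\infty}\bar r_T\le\limsup_{T\to\infty}\bar r_T\le\max_{x:\,\sigma(x)=0}\mu(h(x)).$$

**Remark 5.5.** Positive slack does occur. Take the vertices of a small equilateral triangle of side $\rho$ on the sphere, together with its center. By Lemma B.1(b), the uniform measure on the vertices has potential $1-\frac23c\rho+O(\rho^2)$ at each vertex. At the center it has the larger potential $1-c\rho/\sqrt3+O(\rho^2)$. Hence it is the equilibrium measure, and the center has positive slack. If the center is the unique best arm, the regret in Theorem 5.4 is linear.

## 6 Regret Analyses

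We outline the two main arguments. Complete proofs are in Appendices D and E.

### 6.1 Proof sketch of Theorem 4.4

Flatness and optimism sustain each other. If the network is flat, the best arm holds a definite share of the fictitious clicks. That share outweighs any bad luck in its real clicks, so the top logit is at least $h^*-\epsilon$. Theorem 3.1 then gives $G_t\lesssim\epsilon\,\mathrm{Regret}(t)+K\log T$.

Conversely, large regret would make a constant below $h^*$ fit the data much better than $c_t$. This yields $\mathrm{Regret}(t)\lesssim B\lambda/\beta+\sqrt{VG_t}$. The two bounds close an induction on $t$.

### 6.2 Proof sketch of Theorem 5.2

Lowering the level by $\epsilon$ takes charge at least $\epsilon$. By Theorem 3.2, a fraction of about $\omega(\psi)$ of it lands on good arms. But when the level is too low, the residuals of a good arm drift upward, and the arm collects almost no charge. So predictions never fall far below $\mu^*$.

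Within an epoch, the total overprediction $\sum(p_t-r_t)$ telescopes. The decay step restores the level before each halving of the step size.

## 7 Conclusion and Future Work

On a fixed arm set with rare clicks, the training procedure of a neural logistic bandit is itself an exploration method. The equilibrium measure of the tangent kernel sets its reach, and its regret can be minimax optimal. The price is that the network's predictions for inferior arms are far too high.

Several questions remain. We prove nothing for changing arm sets. Our tuning needs $\kappa^*$ up to a constant factor, and the finite-width statement is not quantitative. For fixed $\kappa^*$, our exponent on the sphere is not optimal and is slightly worse than that of Akhavan et al. A local equidistribution estimate for herding would be a natural way to improve it.

## A Related Work

**Greedy bandits.** Earlier guarantees rely on diverse contexts (Kannan et al., 2018; Bastani et al., 2021), on many nearly optimal arms that are each tried once (Bayati et al., 2020; Jedor et al., 2021), or on self-identifiability of the model (Slivkins et al., 2025). Theorem 4.4 has none of these. Li et al. (2026) also propose regularization as a source of exploration for a greedy learner.

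**Optimism through the estimator.** Optimistic initialization was analyzed for tabular models by Even-Dar and Mansour (2001) and Szita and Lőrincz (2008). Reward-biased likelihood (Kumar and Becker, 1982) adds an exploration term to the objective, whereas (1) is the ordinary objective. Staying with an arm until it disappoints goes back to Robbins (1952) and Berry et al. (1997). Here that rule emerges from SGD. The vector $H^{-1}\mathbf 1$ is the *weighting* of Leinster (2013).

## B Useful Lemmas for Neural Bandits

Let $A_0(\cos\rho)=1-\rho/\pi$ and $A_1(\cos\rho)=(\sin\rho+(\pi-\rho)\cos\rho)/\pi$. Starting from $\Sigma_1=\Theta_1=x^\top x'$, define
$$\Sigma_{l+1}=A_1(\Sigma_l),\qquad\Theta_{l+1}=\Theta_lA_0(\Sigma_l)+\Sigma_{l+1},\qquad k=\Theta_L/L .$$
The following facts also hold for the variant $(\Theta_L+\Sigma_L)/(L+1)$, which is the normalized kernel of Bae and Lee.

**Lemma B.1.**

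- (a) The kernel is continuous, $k(x,x')<1$ for $x\ne x'$, and $\beta>0$.
- (b) $k(x,x')=1-c\|x-x'\|+O(\|x-x'\|^2)$ for some $c>0$.
- (c) Let $d,L\ge3$. For every point of the sphere and $\rho\in(0,1]$, there is a smooth $\psi$ with values in $[0,1]$ that equals $1$ at that point and vanishes beyond distance $\rho$. It satisfies $\|\psi\|^2\le C/\rho$, and its mean over the sphere is at least $\rho^{d-1}/C$. Here $C$ depends on $d$ and $L$.
- (d) For $x\ne x'$, $k(x,x')\to1/4$ as $L\to\infty$.

*Proof.* (a) The kernel is a power series in $x^\top x'$ with nonnegative coefficients summing to one. Its constant and linear coefficients are positive.

(b) The angles $\rho_l=\arccos\Sigma_l$ satisfy $\rho_{l+1}=\rho_l-\rho_l^2/(3\pi)+O(\rho_l^3)$. Induction gives $\Theta_L=L-L(L-1)\rho_1/(2\pi)+O(\rho_1^2)$.

(c) For $L\ge3$, the eigenvalue of $\Theta_L$ on spherical harmonics of degree $j$ is of order $j^{-d}$ (Bietti and Bach, 2021, Corollary 3). So the kernel norm is bounded by a multiple of the Sobolev norm of order $d/2$. A fixed smooth bump rescaled to radius $\rho$ has squared Sobolev norm $O(\rho^{d-1}\rho^{-d})$. Restriction to $\mathcal X$ does not increase the kernel norm.

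(d) This limit is known (Huang et al., 2020). The recursion in (b) gives $\rho_l\sim3\pi/l$. Hence $\Theta_{l+1}=(1-(3+o(1))/l)\Theta_l+1-o(1)$, and $\Theta_l\sim l/4$. ∎

**Lemma B.2.** Fix a finite $\mathcal X$, a horizon, and the inputs of either algorithm. For Algorithm 1, fix a sufficiently large number of gradient steps per retraining. With probability tending to one over the initialization as the width grows, the finite network runs the wide-limit algorithm under some tie-breaking rule.

*Proof.* After a fixed finite sequence of gradient and decay steps, the network's outputs on finitely many inputs converge in probability to the kernel iterates (Jacot et al., 2018; see Zhou et al., 2020, Appendix B, for the symmetric initialization). Kernel gradient descent on (1), with a small step size, converges to $f_t$.

There are finitely many histories. Let $\gamma$ be the smallest nonzero difference between two wide-limit scores after any one of them. With probability tending to one, all network scores after all histories are within $\gamma/3$ of their limits. Every maximizer of the network then maximizes the limit. ∎

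This also covers sufficiently fine finite nets of the sphere. Their energies $\beta'$ converge to $\beta$, and their potentials satisfy $\|\bar k'-\bar k\|^2\le\beta'-\beta$. So the quantity $\omega(\psi)$ in Theorem 5.2 converges.

## C Proofs of the Flatness Inequalities

### C.1 Proof of Theorem 3.1

The first inequality is the $\lambda$-strong convexity of $\mathcal L_t$.

Since $\mathbf 1=\bar k/\beta$, we have $\langle f,\mathbf 1\rangle=\omega(f)/\beta$. Hence $\varphi_t(c)=\mathcal L_t(c\mathbf 1)$ satisfies
$$\varphi_t'(c)=t\mu(c)-\sum_{i\le t}r_i+\lambda c/\beta. \tag{2}$$
By greediness, $f_{t-1}\le z_t$ everywhere. Differentiating $\mathcal L_{t-1}$ at its minimizer in the direction $\mathbf 1$ gives
$$0=\sum_{i<t}\big(\mu(f_{t-1}(x_i))-r_i\big)+\frac\lambda\beta\,\omega(f_{t-1})\le\varphi_{t-1}'(z_t).$$
So the unconstrained minimizer of $\varphi_{t-1}$ is at most $z_t$. Therefore
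$$z_t<c_{t-1}\quad\Longrightarrow\quad c_{t-1}=h^*. \tag{3}$$

Let $X_t=\ell(c_{t-1},r_t)-\ell(z_t,r_t)$. We have $G_0=0$, and $\varphi_t(c_t)\le\varphi_t(c_{t-1})$ gives
$$G_t-G_{t-1}\le X_t+s_t .$$
Put $p=\mu(z_t)$ and $\bar p=\mu(c_{t-1})$, and note that $\bar p\ge\mu^*\ge\mu_t$. Conditionally on the past and on $x_t$,
$$\mathbb E\,e^{X_t}=\mu_t\frac p{\bar p}+(1-\mu_t)\frac{1-p}{1-\bar p}=1+\frac{(\bar p-p)(\bar p-\mu_t)}{\bar p(1-\bar p)} .$$
If $z_t\ge c_{t-1}$, this is at most $1$. Otherwise $\bar p=\mu^*$ by (3), and $\mu^*-p\le\dot\mu(h^*)(h^*-z_t)$ because $\dot\mu$ increases on $(-\infty,0]$. In both cases
$$\mathbb E\,e^{X_t}\le\exp\big(\Delta_t(h^*-z_t)_+\big).$$
Ville's inequality for the resulting supermartingale completes the proof. ∎

### C.2 Proof of Theorem 3.2

We prove Part 1 by induction, together with the claim that every maximizer of $f$ minimizes $F$. Decay steps preserve both statements. After a greedy step at $x$, the updated quantities satisfy $f=yk_x-F$.

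If the new $y$ is zero, then $f=-F$ and both statements hold. If it is positive, then $q=0$, so $F$ is unchanged and $x$ still minimizes it. By Lemma B.1(a), $x$ is the unique maximizer of $k_x$, and hence of $f$.

For a minimizer $x$ of $F$, we have $\langle F,k_x-\bar k\rangle=F(x)-\omega(F)\le0$. Substituting $F=U+Q\bar k$ gives
$$\langle U,k_x-\bar k\rangle\le-Q\,\sigma(x)\le0. \tag{4}$$
Also $\|k_x-\bar k\|^2=1-2\bar k(x)+\beta\le1$. A greedy step adds $q(k_x-\bar k)$ to $U$, so by (4) it increases $\|U\|^2$ by at most $q^2$. A decay step does not increase $\|U\|$. This proves Part 2.

The bound $Q\sigma(x)\le\|U\|$ follows from (4) and the Cauchy–Schwarz inequality. Finally, $f(x)=y-F(x)$, and
$$\beta Q-\|U\|\le Q\bar k(x)+U(x)=F(x)\le\omega(F)\le\beta Q+\|U\| .$$
This proves Part 3. ∎

## D Proofs of Lemma 4.3 and Theorem 4.4

Put
$$P=B\lambda/\beta\ge\lambda,\qquad \bar G=110K_\omega\iota,\qquad \epsilon=5K_\omega\iota/P .$$
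Since $\lambda_H\le1$, Condition 4.2 gives $K_\omega V\iota\le P^2$ and $8\bar G\le\lambda$.

We work on the event that the following hold for all $t\le T$:

- (E1) the bound of Theorem 3.1, with $\log(1/\delta)=\iota$;
- (E2) $\sum_{i\le t}r_i\le t/2+2\iota$;
- (E3) $e^{-\epsilon/2}\mu^*n_t(x^*)-N_t(x^*)\le2\iota/\epsilon$;
- (E4) $\sum_{i\le t}(r_i-\mu_i)\le\sqrt{2V\iota}+\iota$.

Each fails with probability at most $e^{-\iota}$. For (E2), use Lemma F.1(b) with $\alpha=1/2$ and $e^{1/2}\mu(-1)<1/2$. For (E3) and (E4), use Lemma F.1(a) and (c). The total failure probability is at most $1/T$.

Let $e_x\in\mathcal H$ be the indicator of arm $x$. Then $\|e_x\|^2\le1/\lambda_H$ and $\langle\mathbf 1,e_x\rangle=\omega(x)/\beta$. The first-order condition for (1) in the direction $e_x$ reads
$$n_t(x)\mu(f_t(x))-N_t(x)=-\frac{\lambda c_t}\beta\omega(x)-\lambda\langle f_t-c_t\mathbf 1,e_x\rangle. \tag{5}$$
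So the second claim of Lemma 4.3 follows from the first.

We prove $G_t\le\bar G$ by induction, starting from $G_0=0$. Steps 1–3 derive consequences of $G_t\le\bar G$. This hypothesis implies
$$\|f_t-c_t\mathbf 1\|\le\frac{\sqrt{\lambda_H}}{2K_\omega}\le\frac12,\qquad|\langle f_t-c_t\mathbf 1,e_x\rangle|\le\frac1{2K_\omega}. \tag{6}$$

**Step 1: $z_{t+1}\ge h^*-\epsilon$.** Suppose not. Then $c_t=h^*=-B$ by (3). By (6), the right side of (5) at $x^*$ is at least $P/(2K_\omega)$.

On the other hand, $f_t(x^*)\le z_{t+1}<h^*-\epsilon$, so $\mu(f_t(x^*))\le e^{-\epsilon/2}\mu^*$ by (9). By (E3), the left side of (5) is at most $2\iota/\epsilon=2P/(5K_\omega)$. This is a contradiction.

**Step 2: the gain from retraining.** Write $x=x_{t+1}$, $z=z_{t+1}$, $p=\mu(z)$, $r=r_{t+1}$, $n=n_t(x)$ and $N=N_t(x)$.

If $c_t>0$, then $\varphi_t'(c_t)=0$, and (2) with (E2) gives $\lambda c_t/\beta\le2\iota$. So $c_t/\beta\le1/2$ in every case. With (5) and (6), this gives $z\le1$ and $np\ge N-\lambda$.

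Let $v=f_{t+1}(x)-z$, so that $|v|\le\|f_{t+1}-f_t\|$. Expand $\mathcal L_t$ around its minimizer, keeping only the curvature of the penalty and of the $n$ observations at $x$. Together with convexity of the new loss term, this gives
$$s_{t+1}\le|p-r||v|-\frac\lambda2v^2-n\int_0^v(v-u)\,\dot\mu(z+u)\,du .$$
For $|v|>1$ the right side is negative, since $\lambda\ge2$. For $|u|\le1$ we have $\dot\mu(z+u)\ge\dot\mu(z)/e\ge p/11$, since $z\le1$. Maximizing over $v$ yields
$$s_{t+1}\le\frac{6(p-r)^2}{11\lambda+np}\le\begin{cases}6/(n+1)&\text{if }r=0,\\ 6/(N+1)&\text{if }r=1.\end{cases}$$

**Step 3: $\mathrm{Regret}(t)+1\le18P$.** Let $Y=t\mu^*-\sum_{i\le t}r_i$, so that $\varphi_t'(h^*)=Y-P$ by (2). Suppose $Y>P$. Then $c_t=h^*$. On $(-\infty,h^*]$ we have $\varphi_t''\le V+P$, so
$$\bar G\ge G_t\ge\varphi_t(h^*)-\min_{c\in\mathbb R}\varphi_t(c)\ge\frac{(Y-P)^2}{2(V+P)} .$$
Thus $Y\le P+\sqrt{2(V+P)\bar G}$ in every case. Since $2V\bar G\le220P^2$ and $2P\bar G\le P^2/4$, we get $Y\le16P$. By (E4),
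$$\mathrm{Regret}(t)+1\le16P+\sqrt2P+\iota+1\le18P .$$

**Step 4: closing the induction.** Suppose $G_i\le\bar G$ for all $i\le t$. Summing Step 2 over the pulls and the clicks of each arm gives
$$\sum_{i\le t+1}s_i\le12K(1+\log T)\le12K_\omega\iota .$$
Then (E1) with Steps 1 and 3 yields
$$G_{t+1}\le\epsilon\,\mathrm{Regret}(t+1)+13K_\omega\iota\le18\epsilon P+13K_\omega\iota=103K_\omega\iota\le\bar G .$$

This proves Lemma 4.3. Step 3 at $t=T$ proves Theorem 4.4, because the failure event adds at most $1$ to the expected regret. ∎

## E Proofs for Section 5

We use throughout that $\omega(\psi)\le\min\{1,\|\psi\|\}$ for a test function. An SGD step of size $\eta$ deposits charge $q\le\eta p_t$, and $q>0$ leaves $y=0$.

### E.1 Proof of Lemma 5.1

Let $\mathcal G=\{h\ge a-\epsilon\}$, and let $A$ be the set of rounds $s$ with $x_s\in\mathcal G$ and $z_s\le h(x_s)-\epsilon$. On $A$ we have $p_s\le e^{-\epsilon/2}\mu_s$ by (9). Apply Lemma F.1(a) from each starting round. With probability at least $1-ne^{-\iota}$, every interval $I$ satisfies
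$$\eta\sum_{s\in I\cap A}(p_s-r_s)\le\frac{2\eta\iota}\epsilon\le\frac{\epsilon\,\omega(\psi)}4. \tag{7}$$

Suppose the hypotheses hold at $t$ but $\zeta_t<a-6\epsilon$. The level is nonincreasing. Let $\tau$ be the first state with $\zeta_\tau\le a-4\epsilon$, and let $\tau'\le t$ be the first with $\zeta_{\tau'}<a-6\epsilon$. Both follow a deposit, so $y_\tau=y_{\tau'}=0$. Each deposit is at most $\eta\le\epsilon/8$, so $Q_{\tau'}-Q_\tau>\epsilon$.

The zeros of $y$ split the rounds $(\tau,\tau']$ into *visits*. By Theorem 3.2, each visit uses a single arm. If $x_s\in\mathcal G$ and $y_{s-1}\le\epsilon$, the same theorem gives
$$z_s\le\zeta_{s-1}+y_{s-1}+\epsilon/4\le a-2\epsilon ,$$
so $s\in A$.

During a visit to $\mathcal G$, the credit never exceeds $\epsilon$. Otherwise let $s_0$ be the last state of the visit with $y_{s_0}>\epsilon$. Then $y_{s_0+1}>\epsilon-\eta>\epsilon/2$. The rounds from $s_0+2$ to the end of the visit lie in $A$ and use up this credit, contradicting (7).

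Hence every round of $(\tau,\tau']$ played in $\mathcal G$ belongs to $A$. The charge deposited in a visit equals $\eta\sum(p_s-r_s)$ over that visit. So (7) gives
$$\sum_{s\in(\tau,\tau']}q_s\psi(x_s)\le\sum_{s\in(\tau,\tau']:\,x_s\in\mathcal G}q_s\le\frac{\epsilon\,\omega(\psi)}4 .$$
But the left side equals
$$\langle F_{\tau'}-F_\tau,\psi\rangle=(Q_{\tau'}-Q_\tau)\,\omega(\psi)+\langle U_{\tau'}-U_\tau,\psi\rangle>\frac{\epsilon\,\omega(\psi)}2 .$$
This is a contradiction. ∎

### E.2 Proof of Theorem 5.2

We may assume $T_0\le T$, since otherwise the bound is trivial. Put
$$\eta_j=\frac{2^{-j}}\lambda,\qquad\epsilon_j=\frac{2^{-j}}{12},\qquad u^2=\frac{12B\mu(b)}{\beta\lambda}.$$
The decay factor after epoch $j$ is $1-6\epsilon_j$. Every epoch that starts has $2^j\le2T/T_0$, so $\epsilon_j\ge\epsilon$ and there are at most $\log_2(4T)$ epochs. The assumptions on $\lambda$ give
$$\eta_j\le\frac{\epsilon_j^2\,\omega(\psi)}{8\iota},\qquad u\le\frac{\epsilon_j\,\omega(\psi)}{4\|\psi\|}\le\frac{\epsilon_j}4 .$$

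We work on the event that, in every epoch $j$, Lemma 5.1 holds with $a=h^*$ and $\epsilon_j$, and every interval $I$ of the epoch satisfies
$$\sum_{t\in I}r_t\le e^{\epsilon_j/4}\mu^*|I|+4\iota/\epsilon_j. \tag{8}$$
By Lemma F.1(b), this event fails with probability at most $2Te^{-\iota}\le1/T$.

**Step 1: the level stays high.** We show by induction over states that $\|U\|\le u$, that $\zeta\ge h^*$ at the start of each epoch, and that $\zeta\ge h^*-6\epsilon_j$ throughout epoch $j$. This holds initially.

Consider a gradient step in epoch $j$. If it deposits charge, then the credit before it was below $\eta_j$. Hence $z_t\le b+\eta_j+u\le b+1$, and $q\le3\eta_j\mu(b)$. After the step,
$$Q\le(B+6\epsilon_j)/\beta+\eta_j\le2B/\beta .$$
So each epoch so far has deposited at most $2B/\beta$ in total. Theorem 3.2 gives
$$\|U\|^2\le\sum_{i\ge0}3\eta_i\mu(b)\cdot\frac{2B}\beta=u^2 .$$
Lemma 5.1 now bounds the new level.

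A decay step does not increase $\|U\|$. It leaves $\beta Q\le(1-6\epsilon_j)(B+6\epsilon_j)\le B$, since $B\ge1$. So the next epoch starts with $\zeta\ge h^*$.

**Step 2: the level does not start too high.** Let $v=\zeta+\beta y=b-\beta(Q-y)$. A gradient step changes $v$ by exactly $\beta\eta_j(r_t-p_t)$. We claim that epoch $j$ starts with
$$v\le h^*+18B\epsilon_j .$$
This holds for $j=0$, where $v=h^*+B$.

Call a round *high* if $v\ge h^*+2\epsilon_j$ just before it. In a high round $z_t\ge v-u\ge h^*+\epsilon_j$, so $p_t\ge e^{\epsilon_j/2}\mu^*$ by (9). By (8), an interval $I$ of high rounds changes $v$ by at most
$$\frac{\epsilon_j}2-\frac14\beta\eta_j\epsilon_j\mu^*|I| .$$
If all rounds of a completed epoch are high, the subtracted term is at least $18B\epsilon_j$, by the choice of $T_0$. Otherwise, apply the bound after the last round that is not high, which leaves $v\le h^*+2\epsilon_j+\eta_j$. In both cases the epoch ends with $v\le h^*+3\epsilon_j$.

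The decay step replaces $v$ by
$$(1-6\epsilon_j)v+6\epsilon_jb\le h^*+9B\epsilon_j=h^*+18B\epsilon_{j+1},$$
which proves the claim.

**Step 3: summing.** In epoch $j$ we have $z_t\ge\zeta-u\ge h^*-7\epsilon_j$, so $\mu^*-p_t\le7\epsilon_j\mu^*$ by (9). Also $v\ge\zeta\ge h^*-6\epsilon_j$, so $v$ falls by at most $24B\epsilon_j$ over the epoch. For a complete or truncated epoch,
$$\sum_t(\mu^*-r_t)\le7\epsilon_j\mu^*2^jT_0+\frac{24B\epsilon_j}{\beta\eta_j}=\frac7{12}\mu^*T_0+\frac{2B\lambda}\beta\le\mu^*T_0 .$$
Sum over the epochs and use $\mathbb E\,\mathrm{Regret}(T)=\mathbb E\sum_t(\mu^*-r_t)$. The failure event adds at most $1$. ∎

### E.3 Proof of Corollary 5.3

Set
$$\epsilon=\max\big\{V^{-1/(2d)},\ (\mu(b)/V)^{1/(4d+1)}\big\}\le1 .$$
The bump of Lemma B.1(c) at $x^*$, with radius $\min\{1,(\epsilon/S)^2\}$, is a test function for $\{h\ge h^*-\epsilon\}$. Since $\omega$ is uniform, $\omega(\psi)\gtrsim\epsilon^{2d-2}$ and $\|\psi\|^2\lesssim\epsilon^{-2}$. Also $B\le\log\kappa^*\le\log T$. So Theorem 5.2 permits
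$$\lambda=\widetilde O\big(\epsilon^{1-2d}+\mu(b)\epsilon^{-4d}\big)=\widetilde O(\epsilon V),\qquad\mu^*T_0=\widetilde O(\epsilon V).$$
This is the stated bound.

If $b\le h^*+2$, then $\mu(b)/V=O(1/T)$. If also $V\le T^{6/13}$, then $T^{-1/(4d+1)}\le V^{-1/(2d)}$, because $2d/(4d+1)\ge6/13$ for $d\ge3$. ∎

### E.4 Proof of Theorem 5.4

Let $\eta=T^{-1/2}$. Without decay, $Q$ is nondecreasing, and
$$\|U_t\|^2\le\eta Q_t,\qquad\eta\sum_{s\le t}(p_s-r_s)=Q_t-y_t .$$

**Lower bound.** Fix $x\in\operatorname{supp}\omega$, put $a=h(x)$, and let $0<\epsilon\le1/12$. By continuity of $h$, a small bump at $x$ is a test function for $\{h\ge a-\epsilon\}$.

Let $T$ be large. If $\zeta_{t-1}\ge a-6\epsilon$, then $Q_t\le(b-a+1)/\beta$, so $\|U_t\|=O(T^{-1/4})$. Thus Lemma 5.1 applies inductively. With probability at least $1-1/T$, the level never falls below $a-6\epsilon$, and
$$\sum_tr_t\ge\sum_tp_t-Q_T/\eta\ge T\mu(a-7\epsilon)-O(\sqrt T).$$
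Let $T\to\infty$ and then $\epsilon\to0$.

**Upper bound.** Fix $\sigma_0>0$. If $\sigma(x_t)\ge\sigma_0$, Theorem 3.2 gives $\sigma_0Q_{t-1}\le\sqrt{\eta Q_{t-1}}$. For large $T$ this forces $Q_{t-1}\le1/2$.

The rounds with $Q_{t-1}\le1/2$ form an initial segment, whose length $\tau$ is a bounded stopping time. In these rounds $z_t\ge b-Q_{t-1}$, so
$$p_t-\mu_t\ge\gamma:=\mu(b-\tfrac12)-\mu(b-1)>0 .$$
Optional stopping gives $\eta\gamma\,\mathbb E\tau\le\mathbb EQ_\tau\le\frac12+\eta$. So arms with slack at least $\sigma_0$ are played $O(\sqrt T)$ times in expectation. Let $T\to\infty$ and then $\sigma_0\to0$, using compactness of $\mathcal X$. ∎

### E.5 Lower bounds

The argument is the standard one (see Scarlett et al., 2017), with the variance kept explicit.

**Proposition E.1.** Fix $c\le-2$ and put $V=T\dot\mu(c)$. Every algorithm has, for some $h$ with $c\le h\le c+1$, expected regret

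- $\Omega(\sqrt{KV})$ on $K$ arms, when $4\le K\le V$;
- $\Omega(V^{1-1/(2d)})$ on the sphere, with $\|h-c\mathbf 1\|\le1$, when $d,L\ge3$ and $V$ is large.

*Proof.* Let $\psi_1,\dots,\psi_M$, with $M\ge4$, have disjoint supports, values in $[0,1]$ and maximum $1$. Let $\epsilon\le1$ satisfy $16\epsilon^2V\le M$.

Under $h\equiv c$, some support $i$ receives at most $T/M$ pulls in expectation. The relative entropy from this instance to $h=c+\epsilon\psi_i$ is at most $2\epsilon^2V/M\le1/8$. By Pinsker's inequality, support $i$ receives at most $T/2$ pulls in expectation under the second instance. The regret there is at least $\epsilon V/2$.

On $K$ arms, use indicators and $\epsilon=\frac14\sqrt{K/V}$. On the sphere, use $M\asymp\rho^{1-d}$ bumps of radius $\rho=V^{-1/d}$, and let $\epsilon$ be a small multiple of $\sqrt\rho$. ∎

## F Auxiliary Lemmas

Since $(\log\mu)'=1-\mu$, we have $\mu(z+u)\le e^u\mu(z)$ for all $z$ and all $u\ge0$. For the same reason,
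$$e^{-u}\mu(z)\le\mu(z-u)\le e^{-u/2}\mu(z)\qquad(z\le0,\ u\ge0). \tag{9}$$
Also $|\ddot\mu|\le\dot\mu$, so $\dot\mu(z+u)\ge e^{-|u|}\dot\mu(z)$ for all $z$ and $u$.

**Lemma F.1.** Fix a round $t_0$ and $\alpha>0$, and suppose $h^*\le0$. With probability at least $1-e^{-\iota}$ each, the following hold simultaneously for all $I=[t_0,t]$ with $t\le T$.

- (a) $\sum_{s\in I\cap A}(p_s-r_s)\le\iota/\alpha$. Here the set $A$ and the numbers $p_s$ are predictable, and $0\le p_s\le e^{-\alpha}\mu_s$ on $A$.
- (b) $\sum_{s\in I}r_s\le e^\alpha\mu^*|I|+\iota/\alpha$.
- (c) $\sum_{s\in I}(r_s-\mu_s)\le\sqrt{2V\iota}+\iota$.

*Proof.* Conditionally on the past, for $s\in A$,
$$\mathbb E\,e^{\alpha(p_s-r_s)}\le\exp\big(\alpha p_s-\mu_s(1-e^{-\alpha})\big)\le\exp\big(p_s(1+\alpha-e^\alpha)\big)\le1 .$$
For every $s$,
$$\mathbb E\,e^{\alpha r_s}\le\exp\big(\mu^*(e^\alpha-1)\big)\le\exp(\alpha e^\alpha\mu^*).$$
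Ville's inequality gives (a) and (b). Part (c) is the maximal inequality of Freedman (1975), since the increments are at most $1$ and their conditional variances sum to at most $V$. ∎
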